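\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\os}{\bar{\sigma}}

\begin{document}

\title{A short proof of the convergence rates for discrete-time approximation of control problems under $G$-expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We give a short proof of Jiang's error bounds for discrete-time approximations of stochastic control problems driven by a one-dimensional $G$-Brownian motion. The coefficients and the running reward are bounded, Lipschitz in space and $1/2$-H\"older in time, and the terminal reward is Lipschitz. The order is $1/6$ if the discrete noises have uniformly bounded third absolute moments, and $1/4$ if they have zero third moments and uniformly bounded fourth moments. One inequality for an explicit inf-convolution replaces the shaking of the coefficients, and nothing is mollified in time. An example shows that uniformity of the third moments, which the original statement leaves implicit, cannot be dropped.

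\medskip
\textbf{MSC-classification}. 93E20 (49L20 49M25 60G65 65M15)

\section{Introduction}

Peng's $G$-expectation \cite{Peng} provides a stochastic calculus for models whose volatility is only known to lie in an interval $[\us,\os]$. A control problem in this calculus has the state equation
\begin{equation}
dX_s=b(s,X_s,\alpha_s)ds+\sigma(s,X_s,\alpha_s)dB_s+h(s,X_s,\alpha_s)d\langle B\rangle_s,\quad X_t=x\in\R^m, \label{sde}
\end{equation}
and the value function
\begin{equation}
v(t,x)=\sup_{\alpha\in\mathcal{A}[t,T]}\hE\bigg[g(X_T)+\int_t^Tf(s,X_s,\alpha_s)ds\bigg]. \label{value}
\end{equation}
Jiang \cite{Jiang} approximated $v$ by a backward recursion with time step $\Delta$. In it, the increments of $B$ and $\langle B\rangle$ become $\sqrt{\Delta}\xi$ and $\Delta\xi^2$, where $\xi$ ranges over a family of centered random variables. Under the boundedness and regularity assumptions (H1)--(H2) below, Theorem 4.1 of \cite{Jiang} bounds the error by $C\Delta^{1/6}$ under a third moment condition. It gives $C\Delta^{1/4}$ when the third moments vanish and the fourth moments are bounded.

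Convergence of monotone schemes goes back to Barles and Souganidis \cite{BS}. Rates for degenerate problems with variable coefficients rest on Krylov's method of shaking the coefficients \cite{K99,K00}; see also Barles and Jakobsen \cite{BJ}. In the classical framework, the order $1/4$ was reached by Debrabant and Jakobsen \cite{DJ} and by Jakobsen, Picarelli and Reisinger \cite{JPR}. The method introduces an auxiliary problem in which small shifts of $(t,x)$ are extra controls. One shows that its value function is close to the original one, is Lipschitz in space and H\"older in time, and satisfies a dynamic programming principle or a Bellman equation. One then mollifies it in space and time. The proof in \cite{Jiang} does this three times: for piecewise constant policies, for the Euler scheme, and for the final recursion.

Picarelli and Reisinger \cite{PR} and Javeed and Milz \cite{JM} compare two discrete recursions by shaking and mollifying in space only, but need a separate result to reach the continuous problem. Blessing et al.\ \cite{BJKL} avoid shaking by assuming approximate translation invariance, which generally fails when $\sigma$ depends on the state.

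In this paper we prove Jiang's theorem without any shaken problem. At each time level we take an inf-convolution of the discrete value function and mollify it in $x$. Two observations make this sufficient. First, the inf-convolution remains a supersolution of the scheme when the coefficients are changed by any amount $\delta$, at a cost $C\Delta\delta^2/\eps$ per step (Lemma \ref{key}). This follows from one use of Jensen's inequality. Second, if the mollifier dominates its own derivatives, then linear interpolation between the time levels is already an approximate classical supersolution of the Bellman equation.

Consequently we need no uniform Lipschitz or H\"older estimate for any value function, no error bound for piecewise constant policies, no continuous-time dynamic programming principle and no viscosity solutions. Apart from classical It\^o calculus, we quote only the basic facts on $G$-expectation in Section 2. The proof covers every $m$, nonzero $h$, and the case $\us=0$. One point of the statement needs care: \cite{Jiang} asks only that each third absolute moment be finite, while its proof uses a common bound. We assume the common bound, since without it the theorem is false (Example \ref{counter}).

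Several ingredients are borrowed. The plan of constructing a smooth supersolution and then exchanging the roles of two problems is that of \cite{K99,BJ}. The fourth order expansion is as in \cite{JPR}, and the comparison with a Gaussian recursion is as in \cite{PR}. Inf- and sup-convolutions are classical \cite{LL}, and Ishii \cite{Ishii} combined them with mollification for degenerate linear equations. Penalties that grow exponentially in time are standard in continuous dependence estimates \cite{JK}. The smoothed distance $\sqrt{\eps^2+|x|^2}$ is also standard; see \cite{GYK} for a recent use with first order schemes. What we add is the use of these tools, through the two observations above, in place of shaking and time regularization.

Section 2 collects the preliminaries. Section 3 describes the scheme and its regularization, and Section 4 proves the rates. Section 5 contains two examples. The Appendix turns a discrete feedback into an admissible control.

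\section{Preliminaries}

Fix $T>0$ and $0\le\us\le\os<\infty$. Let $B$ be the canonical process on $\Omega_T=C_0([0,T];\R)$, and let $\hE$ be the $G$-expectation for $G(r)=\frac12(\os^2r^+-\us^2r^-)$. We write $Lip(\Omega_t)$ for the bounded Lipschitz functions of finitely many $B_s$ with $s\le t$. The space $L_G^1(\Omega_T)$ is the completion of $Lip(\Omega_T)$ under $\hE[|\cdot|]$. A simple process is a finite sum of terms $\phi\mathbf{1}_{[s,s')}$ with $\phi\in Lip(\Omega_s)$. The space $M_G^2(t,T)$ is the completion of the simple processes under $(\hE[\int_t^T|\cdot|^2ds])^{1/2}$.

\begin{theorem}[\cite{DHP}]\label{rep}
Let $W$ be a standard Brownian motion. Let $\mathcal{P}$ be the set of laws of $\int_0^\cdot\theta_sdW_s$, where $\theta$ is progressively measurable for the filtration of $W$ and takes values in $[\us,\os]$. Then $\hE[Y]=\sup_{P\in\mathcal{P}}\E_P[Y]$ for all $Y\in L_G^1(\Omega_T)$.
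\end{theorem}

Under each $P\in\mathcal{P}$, the process $B$ is a continuous martingale with $d\langle B\rangle_s=q_sds$ and $q_s\in[\us^2,\os^2]$. The $G$-integrals against $B$ and $\langle B\rangle$ agree $P$-a.s.\ with the classical ones, because they are limits of the same sums.

We next fix the mollifier. Let $\rho$ be the probability density on $\R^m$ proportional to $\exp(-\sqrt{1+|z|^2})$. All derivatives of $\sqrt{1+|z|^2}$ are bounded, so $|D^k\rho|\le C\rho$ for $1\le k\le4$. For a $\lambda$-Lipschitz function $\phi$ and $\eps>0$, put
\[
\phi^{(\eps)}(x)=\int\phi(x-\eps z)\rho(z)dz.
\]
Since $\int D^k\rho\,dz=0$, we have, for every real $r$ and $1\le k\le4$,
\[
|D^k\phi^{(\eps)}(x)|\le C\eps^{-k}\int|\phi(x-\eps z)-r|\rho(z)dz.
\]
The Lipschitz property and the choice $r=\phi(x)$ give the usual bounds
\begin{equation}
\|\phi^{(\eps)}-\phi\|_\infty\le C\lambda\eps,\qquad\|D^k\phi^{(\eps)}\|_\infty\le C\lambda\eps^{1-k}. \label{moll1}
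\end{equation}
If $\phi\ge-M$ for a constant $M$, the choice $r=-M$ gives the pointwise bound
\begin{equation}
|D^k\phi^{(\eps)}|\le C\eps^{-k}\big(\phi^{(\eps)}+M\big). \label{moll2}
\end{equation}

\section{Discrete-time approximation}

\subsection{Formulation of the problem}

Let $A\subset\R^\ell$ be nonempty and compact. The set $\mathcal{A}[t,T]$ of admissible controls consists of the $A$-valued processes in $M_G^2(t,T;\R^\ell)$. As in \cite{Jiang}, we assume the following for a constant $L$, which we may take to be at least $1$.

\begin{description}
\item[(H1)] Each $\varphi\in\{b,\sigma,h\}$ is a continuous map from $[0,T]\times\R^m\times A$ to $\R^m$, with $|\varphi|\le L$ and
\[
|\varphi(t,x,a)-\varphi(s,y,a)|\le L\big(|t-s|^{1/2}+|x-y|\big).
\]
\item[(H2)] The real function $f$ is continuous and satisfies the same two bounds. The function $g:\R^m\to\R$ is $L$-Lipschitz.
\end{description}

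Equation (\ref{sde}) then has a unique solution, and the reward in (\ref{value}) belongs to $L_G^1(\Omega_T)$; see \cite[Chapter 5]{Peng}. The letter $C$ denotes constants that depend only on $m,T,L,\os$ and, in Section 4, on the moment bound assumed there.

\subsection{Discrete approximation scheme}

Let $\Delta=T/N$ and $t_n=n\Delta$. Let $\Theta$ be a family of real random variables with
\begin{equation}
\E[\xi]=0\ \ (\xi\in\Theta),\qquad\inf_{\xi\in\Theta}\E[\xi^2]=\us^2,\qquad\sup_{\xi\in\Theta}\E[\xi^2]=\os^2. \label{theta}
\end{equation}
We collect the data in one map $\cc=(b,\sigma,h,f)$ with values in $\R^{3m+1}$. For a constant vector $c=(c_b,c_\sigma,c_h,c_f)$ in this space, $|c|$ is the largest of the Euclidean norms of its four components. Define
\begin{align*}
Z^{c,\xi}&=c_b\Delta+c_\sigma\sqrt{\Delta}\,\xi+c_h\Delta\xi^2,\\
S^{c,\xi}\phi(x)&=\E[\phi(x+Z^{c,\xi})]+c_f\Delta,\\
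\LL^{c,q}\phi(x)&=\langle c_b+qc_h,D\phi(x)\rangle+\tfrac q2\langle D^2\phi(x)c_\sigma,c_\sigma\rangle+c_f.
\end{align*}
The scheme of \cite{Jiang} is $\hat v_\Delta(t_n,x)=\hat v_n(x)$, where
\begin{equation}
\hat v_N=g,\qquad\hat v_n(x)=\sup_{a\in A}\sup_{\xi\in\Theta}S^{\cc(t_n,x,a),\xi}\hat v_{n+1}(x). \label{scheme}
\end{equation}
Each step maps Lipschitz functions to Lipschitz functions, so the recursion is well defined. The size of the Lipschitz constants will play no role.

One family satisfying (\ref{theta}) is $\tilde\Theta=\{\us\zeta,\os\zeta\}$, where $\zeta$ is standard normal. We write $\tilde v_n$ for the corresponding solution of (\ref{scheme}). Its noise can be produced by $B$ itself, which yields a one-sided bound.

\begin{proposition}\label{gauss}
Under \emph{(H1)--(H2)}, $\tilde v_n(x)\le v(t_n,x)+C\Delta^{1/2}$ for all $n$ and $x$.
\end{proposition}

The proof is the usual Gronwall estimate for an Euler scheme, together with a check of admissibility. It is given in the Appendix.

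\subsection{Regularization of the scheme}

For $\eps>0$, put
\[
\psi(r)=\sqrt{\eps^2+|r|^2},\qquad K=4L^2(2+\os^2),\qquad\lambda_n=L(1+K\Delta)^{N-n}.
\]
Thus $\psi$ is $1$-Lipschitz and $1\le\lambda_n\le Le^{KT}$. Define
\begin{equation}
U_n(x)=\inf_{y\in\R^m}\big\{\hat v_n(y)+\lambda_n\psi(x-y)\big\}. \label{infconv}
\end{equation}
The choice $y=x$ and the Lipschitz property of $g$ give, respectively,
\begin{equation}
U_n\le\hat v_n+\lambda_n\eps,\qquad U_N\ge g. \label{ends}
\end{equation}

\begin{lemma}\label{key}
Assume \emph{(H1)--(H2)} and \eqref{theta}. Each $U_n$ is finite and $\lambda_n$-Lipschitz. For $n<N$, $x\in\R^m$, $a\in A$, $\xi\in\Theta$ and every $c\in\R^{3m+1}$,
\begin{equation}
S^{c,\xi}U_{n+1}(x)\le U_n(x)+\frac{C\Delta}{\eps}\,|c-\cc(t_n,x,a)|^2. \label{keyineq}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $U_{n+1}$ is finite, as $U_N$ is by (\ref{ends}). It is then $\lambda_{n+1}$-Lipschitz, being an infimum of such functions. Fix $y$ and write
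\[
r=x-y,\qquad c'=c-\cc(t_n,y,a),\qquad\delta=|c-\cc(t_n,x,a)|.
\]
In the infimum defining $U_{n+1}(x+Z^{c,\xi})$, use the point $y+Z^{\cc(t_n,y,a),\xi}$. Taking expectations and applying (\ref{scheme}) at $y$, we get
\[
S^{c,\xi}U_{n+1}(x)\le\hat v_n(y)+|c'|\Delta+\lambda_{n+1}\E[\psi(r+Z^{c',\xi})].
\]
We remove the terms with $c'_b$ and $c'_h$ by the Lipschitz property of $\psi$. Jensen's inequality and $\E[\xi]=0$ then give
\begin{align*}
\E[\psi(r+Z^{c',\xi})]&\le(1+\os^2)|c'|\Delta+\big(\psi(r)^2+\os^2|c'|^2\Delta\big)^{1/2}\\
&\le\psi(r)+(1+\os^2)\Big(|c'|+\frac{|c'|^2}{\psi(r)}\Big)\Delta.
\end{align*}
Since $|c'|\le\delta+L\psi(r)$, $\delta\le\psi(r)+\delta^2/\psi(r)$ and $\psi(r)\ge\eps$,
\[
|c'|+\frac{|c'|^2}{\psi(r)}\le4L^2\Big(\psi(r)+\frac{\delta^2}{\eps}\Big).
\]
As $\lambda_{n+1}\ge1$ and $\lambda_{n+1}(1+K\Delta)=\lambda_n$, these three estimates combine to
\[
S^{c,\xi}U_{n+1}(x)\le\hat v_n(y)+\lambda_n\psi(x-y)+K\lambda_{n+1}\Delta\,\delta^2/\eps.
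\]
Taking the infimum over $y$ proves (\ref{keyineq}). It also shows that $U_n>-\infty$, so backward induction completes the proof.
\end{proof}

We apply the lemma twice: once with the coefficients at a nearby point, and once with $c=0$.

\begin{proposition}\label{smooth}
Assume \emph{(H1)--(H2)}, \eqref{theta} and $\sqrt{\Delta}\le\eps\le1$. Put $w_n=U_n^{(\eps)}$ and, for $n<N$, $d_n=w_n-w_{n+1}$. Then
\begin{description}
\item[(i)] $w_n\le\hat v_n+C\eps$ and $w_N\ge g-C\eps$;
\item[(ii)] $\|D^kw_n\|_\infty\le C\eps^{1-k}$ for $1\le k\le4$;
\item[(iii)] for $t\in[t_n,t_{n+1}]$, $x\in\R^m$, $a\in A$ and $\xi\in\Theta$,
\[
S^{\cc(t,x,a),\xi}w_{n+1}(x)\le w_n(x)+C\eps\Delta;
\]
\item[(iv)] $|Dd_n|+|D^2d_n|\le C\eps^{-2}(d_n+C\Delta/\eps)$ at every point.
\end{description}
\end{proposition}

\begin{proof}
Parts (i) and (ii) follow from (\ref{moll1}) and (\ref{ends}). For (iii), apply (\ref{keyineq}) at the point $x-\eps z$ with $c=\cc(t,x,a)$. Here $|c-\cc(t_n,x-\eps z,a)|\le L\eps(1+|z|)$, so
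\[
S^{c,\xi}U_{n+1}(x-\eps z)\le U_n(x-\eps z)+C\eps\Delta(1+|z|)^2.
\]
The vector $c$ does not depend on $z$, and integration against $\rho(z)dz$ gives (iii). Finally, (\ref{keyineq}) with $c=0$ gives $U_n-U_{n+1}\ge-C\Delta/\eps$, so (iv) follows from (\ref{moll2}).
\end{proof}

\section{Convergence rate of the scheme}

Write $M_p=\sup_{\xi\in\Theta}\E[|\xi|^p]$. The last assumption is
\begin{description}
\item[(H3)] $M_3<\infty$.
\end{description}

\begin{theorem}\label{main}
Assume \emph{(H1)--(H3)} and \eqref{theta}. For all $N\ge1$, $0\le n\le N$ and $x\in\R^m$:
\begin{description}
\item[(i)] $|v(t_n,x)-\hat v_\Delta(t_n,x)|\le C\Delta^{1/6}$, where $C=C(m,T,L,\os,M_3)$;
\item[(ii)] if also $M_4<\infty$ and $\E[\xi^3]=0$ for all $\xi\in\Theta$, then
\[
|v(t_n,x)-\hat v_\Delta(t_n,x)|\le C\Delta^{1/4},\qquad C=C(m,T,L,\os,M_4).
\]
\end{description}
\end{theorem}

\begin{proof}
By (H1)--(H2), $|v-g|\le C$. Also $|S^{c,\xi}g-g|\le C\sqrt{\Delta}$ for $|c|\le L$, whence $|\hat v_n-g|\le CN\sqrt{\Delta}$. The theorem is therefore immediate for bounded $N$, and we may suppose that $\Delta\le1$ is small. Take $p=3$ in case (i) and $p=4$ in case (ii), and set $\eps=\Delta^{1/2-1/p}$. Then
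\begin{equation}
\eps^{1-p}\Delta^{p/2}=\eps\Delta,\qquad\Delta\le\eps^4\le1. \label{scale}
\end{equation}
We must show that the error is at most $C\eps$.

\medskip
Step 1. Consistency. Let $\phi$ be smooth and satisfy the bounds in Proposition \ref{smooth}(ii). We claim that, for $|c|\le L$, $\xi\in\Theta$ and $q=\E[\xi^2]$,
\begin{equation}
|S^{c,\xi}\phi-\phi-\Delta\LL^{c,q}\phi|\le C\eps\Delta. \label{cons}
\end{equation}
Consider the function of one real variable $F(r)=\phi(x+c_b\Delta+c_\sigma r+c_hr^2)$. By the chain rule, $|F^{(k)}(r)|\le C\eps^{1-k}$ for $|r|\le1$ and $1\le k\le4$. Hence
\[
\Big|F(r)-\sum_{k=0}^{p-1}F^{(k)}(0)\frac{r^k}{k!}\Big|\le C\eps^{1-p}|r|^p
\]
for $|r|\le1$. This also holds for $|r|>1$, because then $|F(r)-F(0)|\le Cr^2$ and each term with $k\ge1$ is at most $C\eps^{1-p}|r|^p$ in absolute value. Put $r=\sqrt{\Delta}\,\xi$ and take expectations. The odd terms of the sum vanish, and (\ref{scale}) gives
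\[
\E[F(\sqrt{\Delta}\,\xi)]=F(0)+\tfrac12q\Delta F''(0)+O(\eps\Delta).
\]
Moreover,
\begin{align*}
F(0)&=\phi(x)+\Delta\langle c_b,D\phi(x)\rangle+O(\Delta^2/\eps),\\
F''(0)&=\langle D^2\phi(x)c_\sigma,c_\sigma\rangle+2\langle c_h,D\phi(x)\rangle+O(\Delta/\eps^2).
\end{align*}
Since $\Delta\le\eps^4$, this proves (\ref{cons}).

Combining (\ref{cons}) with Proposition \ref{smooth}(iii), we obtain
\begin{equation}
R:=\LL^{\cc(t,x,a),q}w_{n+1}(x)-\frac{d_n(x)}{\Delta}\le C\eps \label{super}
\end{equation}
for all $t\in[t_n,t_{n+1}]$, $x\in\R^m$, $a\in A$ and $q\in\{\E[\xi^2]:\xi\in\Theta\}$. As $R$ is affine in $q$, (\ref{theta}) extends (\ref{super}) to all $q\in[\us^2,\os^2]$.

\medskip
Step 2. Upper bound on $v-\hat v_\Delta$. Interpolate linearly in time:
\[
w(t,x)=w_{n+1}(x)+\frac{t_{n+1}-t}{\Delta}\,d_n(x),\qquad t\in[t_n,t_{n+1}].
\]
Write $\LL=\LL^{\cc(t,x,a),q}$. By Proposition \ref{smooth}(iv), there is a constant $C_1>0$ such that
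\[
\partial_tw+\LL w\le R+C\big(|Dd_n|+|D^2d_n|\big)\le R+C_1\eps^{-2}d_n+C\Delta\eps^{-3}.
\]
By the definition of $R$ and Proposition \ref{smooth}(ii),
\[
d_n=\Delta(\LL w_{n+1}-R)\le C\Delta/\eps-\Delta R.
\]
For small $\Delta$ we have $C_1\Delta\eps^{-2}\le C_1\sqrt{\Delta}\le1$. Thus (\ref{super}) and (\ref{scale}) yield
\begin{equation}
\partial_tw+\LL w\le(1-C_1\Delta\eps^{-2})R+C\Delta\eps^{-3}\le C\eps. \label{hjb}
\end{equation}

Now take $\alpha\in\mathcal{A}[t_n,T]$ and $P\in\mathcal{P}$, and let $X$ start from $(t_n,x)$. Apply It\^o's formula to $w(s,X_s)$ on each mesh interval. Since $Dw$ is bounded, (\ref{hjb}) gives
\[
\E_P\bigg[w_N(X_T)+\int_{t_n}^Tf(s,X_s,\alpha_s)ds\bigg]\le w_n(x)+C\eps.
\]
Proposition \ref{smooth}(i) and Theorem \ref{rep} then show that $v(t_n,x)\le\hat v_n(x)+C\eps$.

\medskip
Step 3. Lower bound on $v-\hat v_\Delta$. The Gaussian family $\tilde\Theta$ meets the moment conditions of both cases. Let $\tilde w_n$ be the functions built from $\tilde v_n$ as in Proposition \ref{smooth}, with the same $\eps$. By Step 1, they satisfy (\ref{super}) for every $q\in[\us^2,\os^2]$. Applying (\ref{cons}) to $\tilde w_{n+1}$ and the original family $\Theta$, we find
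\[
S^{\cc(t_n,x,a),\xi}\tilde w_{n+1}(x)\le\tilde w_n(x)+C\eps\Delta,\qquad a\in A,\ \xi\in\Theta.
\]
Since $g\le\tilde w_N+C\eps$, backward induction in (\ref{scheme}) gives $\hat v_n\le\tilde w_n+C\eps(1+T-t_n)$. By Propositions \ref{smooth}(i) and \ref{gauss},
\[
\hat v_n(x)\le\tilde v_n(x)+C\eps\le v(t_n,x)+C\eps.
\]
This completes the proof.
\end{proof}

\section{Examples}

\begin{example}
The trinomial scheme (for $\os\le1$) and the Gauss--Hermite scheme of \cite{Jiang} each use at most two symmetric, finitely supported laws satisfying \eqref{theta}. Under \emph{(H1)--(H2)}, Theorem \ref{main}(ii) gives the order $1/4$ for both.
\end{example}

The next example shows that (H3) cannot be weakened to $\E[|\xi|^3]<\infty$ for each $\xi\in\Theta$. For a finite family the two conditions coincide.

\begin{example}\label{counter}
Let $m=1$, $\us=\os=1$, $\sigma=1$, $b=h=f=0$ and $g(x)=-|x|$. Let $\Theta=\{\xi_k:k\ge1\}$, where $\xi_k$ takes each of the values $\pm k$ with probability $1/(2k^2)$ and is zero otherwise. Then \eqref{theta} holds, $\E[|\xi_k|^3]=k$ and $\E[|\xi_k|]=1/k$. By concavity and by letting $k\to\infty$,
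\[
\sup_k\E[g(x+\sqrt{\Delta}\,\xi_k)]=g(x).
\]
Hence $\hat v_\Delta(0,0)=0$ for every $\Delta$, whereas $v(0,0)=-\sqrt{2T/\pi}$.
\end{example}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{gauss}]
Fix $n<N$ and $x$, and write $\Delta_iB=B_{t_{i+1}}-B_{t_i}$.

\medskip
Step 1. A nearly optimal feedback. Let $(a^j)_{j\in\mathbb{Z}}$ be a dense sequence in $A$, with repetitions allowed. The expression maximized in (\ref{scheme}) is continuous in the state and in $a$. Enumerate $\mathbb{Z}\times\{\us,\os\}$, and let $(j_i(y),\vartheta_i(y))$ be the first pair $(j,\vartheta)$ for which $(a^j,\vartheta\zeta)$ attains $\tilde v_i(y)$ up to $\Delta^2$. This pair is a Borel function of $y$. Define $Y_n=x$ and, recursively, $J_i=j_i(Y_i)$ and
\[
Y_{i+1}=Y_i+b_i\Delta+\sigma_i\Delta_iB+h_i(\Delta_iB)^2,\qquad(b_i,\sigma_i,h_i,f_i)=\cc(t_i,Y_i,a^{J_i}).
\]
Both $Y_i$ and $J_i$ are Borel functions of $\Delta_nB,\dots,\Delta_{i-1}B$.

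Construct $\int_0^\cdot\theta_sdW_s$ one interval at a time. Take $\theta_s=\os$ before $t_n$ and $\theta_s=\vartheta_i(Y_i)$ on $[t_i,t_{i+1})$, where $Y_i$ is evaluated on the path already constructed. Let $P\in\mathcal{P}$ be its law. Under $P$, the increment of $\langle B\rangle$ over $[t_i,t_{i+1}]$ is $\vartheta_i(Y_i)^2\Delta$. Given the past, $\Delta_iB$ is centered normal with this variance. Successive conditioning gives
\begin{equation}
\tilde v_n(x)\le\E_P\bigg[g(Y_N)+\Delta\sum_{i=n}^{N-1}f_i\bigg]+T\Delta. \label{feedback}
\end{equation}

Step 2. An admissible control. A Borel feedback need not belong to $M_G^2$, so we modify it on a small set. Bounded Lipschitz functions are dense among Borel functions for convergence in probability. We can therefore choose a bounded Lipschitz function $\phi_i$ of $\Delta_nB,\dots,\Delta_{i-1}B$ with $\E_P[|\phi_i-J_i|\wedge1]\le\Delta$. Put $\gamma(r)=a^{\lfloor r\rfloor}$ and
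\[
\alpha_s=\gamma\big(\phi_i+(s-t_i)/\Delta\big)\in A,\qquad s\in[t_i,t_{i+1}).
\]
If $\gamma$ is replaced by a bounded Lipschitz map $\gamma':\R\to\R^\ell$, the resulting process $\alpha'$ is a uniform limit of simple processes. On every path,
\[
\int_{t_i}^{t_{i+1}}|\alpha_s-\alpha'_s|^2ds\le\Delta\int_{|r|\le\|\phi_i\|_\infty+1}|\gamma(r)-\gamma'(r)|^2dr,
\]
and the right side can be made arbitrarily small. Thus $\alpha\in\mathcal{A}[t_n,T]$. The set of $s\in[t_i,t_{i+1})$ with $\alpha_s\ne a^{J_i}$ has length at most $\Delta(|\phi_i-J_i|\wedge1)$, so its expected length is at most $\Delta^2$.

\medskip
Step 3. Comparison of the states. Let $X$ solve (\ref{sde}) from $(t_n,x)$ with the control $\alpha$. Put $e_i=\E_P[|X_{t_i}-Y_i|^2]$ and
\[
\delta_s=\cc(s,X_s,\alpha_s)-\cc(t_i,Y_i,a^{J_i}),\qquad s\in[t_i,t_{i+1}).
\]
By (H1)--(H2), Step 2 and the bound $\E_P[|X_s-X_{t_i}|^2]\le C\Delta$,
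\begin{equation}
\E_P\bigg[\int_{t_i}^{t_{i+1}}|\delta_s|^2ds\bigg]\le C\Delta(\Delta+e_i). \label{delta}
\end{equation}
The difference $X_{t_k}-Y_k$ consists of the integrals of the first three components of $\delta$ against $ds$, $dB$ and $d\langle B\rangle$, plus
\[
\sum_{i=n}^{k-1}h_i\big(\vartheta_i(Y_i)^2\Delta-(\Delta_iB)^2\big).
\]
The terms of this sum are martingale differences with second moments at most $C\Delta^2$. The It\^o isometry and the Cauchy--Schwarz inequality therefore give
\[
e_k\le C\Delta+C\Delta\sum_{i=n}^{k-1}e_i,
\]
and $e_k\le C\Delta$ by Gronwall's lemma. By (\ref{delta}) and the Lipschitz property of $g$, the expectation in (\ref{feedback}) is within $C\sqrt{\Delta}$ of
\[
\E_P\bigg[g(X_T)+\int_{t_n}^Tf(s,X_s,\alpha_s)ds\bigg].
\]
By Theorem \ref{rep}, this quantity is at most $v(t_n,x)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BJ} G. Barles and E. R. Jakobsen, On the convergence rate of approximation schemes for Hamilton--Jacobi--Bellman equations, M2AN Math. Model. Numer. Anal. 36 (2002), 33--54.

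\bibitem{BS} G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, Asymptotic Anal. 4 (1991), 271--283.

\bibitem{BJKL} J. Blessing, L. Jiang, M. Kupper and G. Liang, Convergence rates for Chernoff-type approximations of convex monotone semigroups, arXiv:2310.09830.

\bibitem{DJ} K. Debrabant and E. R. Jakobsen, Semi-Lagrangian schemes for linear and fully non-linear diffusion equations, Math. Comp. 82 (2013), 1433--1462.

\bibitem{DHP} L. Denis, M. Hu and S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, Potential Anal. 34 (2011), 139--161.

\bibitem{GYK} M. Gim, H. J. Yang and Y. Kim, Continuous-time Wasserstein distributionally robust control: limits, duality, and stability, arXiv:2610.32080.

\bibitem{Ishii} H. Ishii, On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions, Funkcial. Ekvac. 38 (1995), 101--120.

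\bibitem{JK} E. R. Jakobsen and K. H. Karlsen, Continuous dependence estimates for viscosity solutions of fully nonlinear degenerate parabolic equations, J. Differential Equations 183 (2002), 497--525.

\bibitem{JPR} E. R. Jakobsen, A. Picarelli and C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems, Electron. Commun. Probab. 24 (2019); arXiv:1901.01193.

\bibitem{JM} A. Javeed and J. Milz, Sampling error in time-discretized stochastic optimal control, arXiv:2611.31632.

\bibitem{Jiang} L. Jiang, Discrete-time approximation for stochastic optimal control problems under the $G$-expectation framework, arXiv:2104.02268.

\bibitem{K99} N. V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, Electron. J. Probab. 4 (1999), no. 2, 1--19.

\bibitem{K00} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, Probab. Theory Related Fields 117 (2000), 1--16.

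\bibitem{LL} J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986), 257--266.

\bibitem{Peng} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, 2019.

\bibitem{PR} A. Picarelli and C. Reisinger, Probabilistic error analysis for some approximation schemes to optimal control problems, Systems Control Lett. 137 (2020); arXiv:1810.04691.

\end{thebibliography}

\end{document}
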